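# The Limits of Optimal Weighting in Split-Unsupervised Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu and Zhang proved that Mallows-type weights on split-unsupervised trees (SUT) perform asymptotically as well as the best possible weights. We determine how good the best possible weights are. Suppose that $q\ge2$ of the $p$ features compete at each split, and that leaves have the size their theory requires. Among all design densities on the cube that are bounded away from zero and infinity, the uniform density is the only one under which the forest is consistent for every continuous regression function. Under any other, the best weights fail even for linear functions. For identically distributed skewed features we find the exact limiting loss. Equal weights then learn only constants, whereas optimal weights learn exactly the functions that can be evaluated by adaptively reading $p-q+1$ features. We also find the exact convergence exponent under an exponential design. It is that of a centered forest in dimension $\binom pq$.

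## 1. Introduction

A random forest (Breiman, 2001) averages randomized regression trees. Since some trees predict better than others, unequal weights may improve on the plain average (Winham et al., 2013). A weighting rule is usually justified by asymptotic optimality, meaning that its loss is equivalent to that of the infeasible best weights. This guarantee is relative, and it leaves a question open: how small is the loss of the best weights?

Two lines of work bear on this question. In model averaging, Bellec (2018), Zhang (2021) and Peng (2025) compare estimated and optimal weights for general candidate sets. These comparisons do not evaluate the optimum for a tree-growing algorithm. In forest theory, consistency proofs often assume that every feature is split with probability bounded below (Meinshausen, 2006; Wager and Athey, 2018). Cells then shrink, although they may be badly shaped (Bettinger et al., 2026). Familiar inconsistency results use a specially constructed distribution (Biau et al., 2008) or very deep trees (Tang et al., 2018).

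Chen, Yu and Zhang (2023), building on Qiu et al. (2020), proposed two Mallows-type criteria for weighting trees. Their optimality theorems need trees that ignore the response, and they introduced the SUT algorithm for this purpose. We show that its splitting score reinforces its own past choices, and derive three consequences.

1. Under every non-uniform design, no weights give consistency for all continuous regression functions, even with superpolynomially many trees (Theorem 1).
2. For independent skewed features, the limiting loss is explicit. Weighting gains nothing when skewness is well separated across features, and can turn an inconsistent forest into a consistent one when it is equal (Theorem 2).
3. Under an exponential design, the resulting gain is a power of $n$, with an exponent of order $1/\binom pq$ (Theorem 3).

To our knowledge, the optimal loss of SUT forests has not been evaluated before. The closest rate calculations are those of Biau (2012) and Klusowski (2021) for equally weighted centered forests, and we borrow Klusowski's treatment of the overlap between two trees. Mei et al. (2026) study split counts as an allocation process and find that greedy CART stabilizes them. SUT does the opposite, like the urns with feedback of Drinea et al. (2002).

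Section 2 sets up the problem and Section 3 states the results. Section 4 evaluates them at the default tuning, and Section 5 concludes. The algorithm and the proofs are in the appendices.

## 2. Model and Problem Formulation

We observe $y_i=\mu(x_i)+e_i$ for $i=1,\dots,n$. The predictors have law $G$, with density $g$ on $[0,1]^p$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_G$ for the inner product and norm of $L^2(G)$.

The forest has $M_n$ trees. Observation $i$ appears $h_{mi}$ times in the bootstrap sample of tree $m$, and $N_m(B)=\sum_ih_{mi}1_B(x_i)$. On a leaf $B$, the tree predicts
$$\hat f_m=N_m(B)^{-1}\sum_ih_{mi}1_B(x_i)y_i .$$
Its fitted vector is $\mathbf P_m\mathbf y$. For $\mathbf w$ in the probability simplex $\mathcal H$, put
$$\mathbf P(\mathbf w)=\sum_mw_m\mathbf P_m,\qquad L_n(\mathbf w)=\|\mathbf P(\mathbf w)\mathbf y-\boldsymbol\mu\|^2,$$
where $\boldsymbol\mu=(\mu(x_i))_i$. Let $R_n(\mathbf w)$ be the expectation of $L_n(\mathbf w)$ given the predictors and the trees, and let $\xi_n=\inf_{\mathcal H}R_n$. Equal weights are denoted by $\mathbf w_0$.

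Both criteria of Chen, Yu and Zhang have the form
$$C_n(\mathbf w)=\|\mathbf y-\mathbf P(\mathbf w)\mathbf y\|^2+2\sum_i\hat e_i^2P_{ii}(\mathbf w).\tag{1}$$
The one-step weights $\widehat{\mathbf w}$ minimize (1) with $\hat{\mathbf e}=\mathbf y-\mathbf P(\mathbf w)\mathbf y$. The two-step weights $\widetilde{\mathbf w}$ instead use the residuals from a preliminary vector in $\mathcal H$.

Throughout, $\Lambda_n$ stands for any one of
$$n^{-1}\inf_{\mathcal H}L_n,\qquad n^{-1}\xi_n,\qquad n^{-1}L_n(\widehat{\mathbf w}),\qquad n^{-1}L_n(\widetilde{\mathbf w}).$$
All results also hold with $L_n(\mathbf w)/n$ replaced by the out-of-sample error $\|\sum_mw_m\hat f_m-\mu\|_G^2$.

## 3. Limits of Weighted SUT Forests

### 3.1 The Score as a Balance Criterion

At each node with at least $n_{\min}$ points, SUT draws $q$ candidate features, cuts each at its midrange, and keeps the cut with the highest score (Appendix A). The score compares the norms of the standardized predictor matrices of the parent and its daughters.

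A standardized $N\times p$ matrix has Euclidean norm $\sqrt{p(N-1)}$. A cut of $N$ points into groups of sizes $N_L$ and $N_R$ therefore scores
$$1-\frac{N_L\sqrt{N_L-1}+N_R\sqrt{N_R-1}}{N\sqrt{N-1}}.\tag{2}$$
The function $t\sqrt{t-1}$ is strictly convex for $t\ge2$. Hence SUT selects the candidate with the smallest $|N_L-N_R|$.

For a box $B$, let $B_j^-$ and $B_j^+$ be its halves in direction $j$. Define the *imbalance*
$$\beta_j(B)=|G(B_j^+)-G(B_j^-)|/G(B).$$
A smooth density is nearly flat along a short side, so a feature that has often been split tends to win again. The most imbalanced feature never wins. The key to Theorem 1 is that $\max_j\beta_j$ is therefore a submartingale along the path of a random point, even for rough densities and dependent features.

### 3.2 Consistency, Limiting Loss and Rate

The regularity conditions are listed and discussed in Appendix B.1.

**Theorem 1 (Consistency Requires a Uniform Design).** *Assume Conditions 1–5.*

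*(a) If $q=1$ or $G$ is uniform, then $\Lambda_n\to0$ and $L_n(\mathbf w_0)/n\to0$ in probability.*

*(b) Suppose that $q\ge2$, that $G$ is not uniform, and that $\mu$ is not constant on any axis-parallel segment. Then $\Pr(\Lambda_n\ge c)\to1$ for some $c>0$. Here Condition 5 is not needed: the candidates may be chosen by any rule that ignores the training responses.*

Part (b) covers every linear function with nonzero coefficients. It also shows that tuning the feature-sampling probabilities cannot repair the forest.

Now let the features be independent, and put
$$r=p-q+1.$$
Let $b_j$ be the imbalance of $[0,1]$ under the $j$th marginal. Let $b_j'$ be the supremum of the imbalances of its proper dyadic subintervals. For a set $S$ of features, write $\mu_S=\mathbb E\{\mu(x)\mid x_S\}$.

An *$r$-query scheme* $\mathcal A$ reads $r$ distinct coordinates of $x$ in turn, choosing each as a measurable function of what it has already read. If $S(x)$ is the set it reads, put $\mu_{\mathcal A}(x)=\mu_{S(x)}(x)$. Define
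$$\Delta_r(\mu)=\inf\big\{\|\mu-\phi\|_G^2:\ \phi\in\operatorname{conv}\{\mu_{\mathcal A}:\mathcal A\text{ is an $r$-query scheme}\}\big\}.$$

**Theorem 2 (Limiting Loss).** *Assume Conditions 1–5, independent features and $q\ge2$.*

*(a) Suppose that a set $F$ of $q-1$ features satisfies $\min_{k\in F}b_k>\max_{j\notin F}\max(b_j,b_j')$. Then, with probability tending to one, no tree splits a feature in $F$. Moreover, $L_n(\mathbf w)/n\to\|\mu-\mu_{F^c}\|_G^2$ in probability, uniformly over $\mathcal H$.*

*(b) Suppose that the features are identically distributed and $b_1>b_1'$. Then $\Lambda_n\to\Delta_r(\mu)$ in probability. The limit is zero if and only if $\mu=\mu_{\mathcal A}$ almost everywhere for some $r$-query scheme. In contrast, $n/L_n(\mathbf w_0)=O_p(1)$ for every non-constant $\mu$.*

*(c) If $\mu$ is additive with component variances $v_1,\dots,v_p$, then*
$$\Delta_r(\mu)=\min\Big\{\sum_jv_ju_j^2:\ 0\le u_j\le1,\ \sum_ju_j=q-1\Big\}.$$

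For example, take $g(x)\propto\exp(\sum_ja_jx_j)$. A side of length $l$ in direction $j$ has imbalance $\tanh(|a_j|l/4)$. Part (a) applies whenever the $|a_j|$ are distinct, however small they are. Part (b) applies when the $a_j$ are equal and nonzero.

The criterion in (b) is weaker than sparsity. With $p=3$ and $q=2$, optimal weights learn $(x_1-\frac12)_+x_2+(\frac12-x_1)_+x_3$, but not $x_1+x_2+x_3$.

For the rate, put $\nu=\binom pq$, $D=\log_2(n/n_{\min})$ and
$$\rho_n=\frac1{M_n}\Big(1-\frac3{4\nu}\Big)^{D}+\Big(1-\frac1{2\nu}\Big)^{2D}.$$

**Theorem 3 (Exact Convergence Exponent).** *Assume Conditions 1–5, uniformly drawn candidate sets, $2\le q<p/2$, and $g(x)\propto\exp(a\sum_jx_j)$ with $a\ne0$.*

*(a) If $\mu$ is Lipschitz and depends on at most $r$ features, then $\Lambda_n=O_p(\rho_n)$.*

*(b) If $\mu(x)=x_1$, then $\Pr(\Lambda_n\ge n^{-\eta}\rho_n)\to1$ for every $\eta>0$.*

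With $p$ in place of $\nu$, the two powers in $\rho_n$ are the known squared-bias bounds for a centered tree and an infinite centered forest. In this sense the score raises the effective dimension from $p$ to $\binom pq$, even after optimal weighting.

## 4. Illustration at the Default Tuning

Table 1 evaluates the formulas at $q=\lceil p/3\rceil$ and $n_{\min}=\sqrt n$, for four of the dimensions in the data sets of Chen, Yu and Zhang. The design is that of Theorem 3.

The fourth column is $\Delta_r(\mu)/\operatorname{Var}\mu=\{(q-1)/p\}^2$ for $\mu=\sum_jx_j$. The fifth is the best exponent $\alpha$ in a rate $n^{-\alpha}$ for $\mu=x_1$. The last is the exponent that equal weights already achieve when $q=1$, so that the score is never used.

| $p$ | $q$ | $\nu$ | Unexplained share | Best exponent | Exponent with $q=1$ |
|---|---|---|---|---|---|
| 5 | 2 | 10 | 0.040 | 0.074 | 0.152 |
| 8 | 3 | 56 | 0.063 | 0.013 | 0.093 |
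| 13 | 5 | 1287 | 0.095 | $5.6\times10^{-4}$ | 0.057 |
| 20 | 7 | 77520 | 0.090 | $9.3\times10^{-6}$ | 0.037 |

*Table 1: Asymptotic Performance of Optimally Weighted SUT Forests*

## 5. Conclusion

These results do not contradict the optimality theorems of Chen, Yu and Zhang. When $\xi_n$ is of order $n$, their growth conditions reduce to $M_n=o(\sqrt n)$, but the benchmark itself is then inconsistent. Their criteria attain all the limits found here, so a better limit or exponent requires different trees or weights outside the simplex.

Our analysis keeps $p$ fixed and uses the leaf sizes of their theory. It does not cover CART, or the choice $n_{\min}=5$ in their SUT experiments. The exact exponent for $q\ge p/2$ remains open.

## Appendix A. Tree-Building Algorithm

We follow Appendix A of the May 2023 version of Chen, Yu and Zhang.

> **SUT.** Start from $[0,1]^p$ and a bootstrap sample of size $n$. At each node holding $N\ge n_{\min}$ points, counted with multiplicity:
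>
> 1. Draw $q$ distinct candidate features.
> 2. For each candidate, cut halfway between its smallest and largest values in the node.
> 3. Standardize the columns of the predictor matrices of the parent and of each daughter separately, giving $\tilde{\mathbf X}_P,\tilde{\mathbf X}_L,\tilde{\mathbf X}_R$.
> 4. Keep the cut that maximizes $1-(N_L\|\tilde{\mathbf X}_L\|+N_R\|\tilde{\mathbf X}_R\|)/(N\|\tilde{\mathbf X}_P\|)$.

We take standardization to mean zero mean and unit sample variance. The source does not define the matrix norm, but it writes $\|\cdot\|_2$ for the spectral norm, so we read $\|\cdot\|$ as the Euclidean (Frobenius) norm. Appendix B.6 shows that inconsistency also occurs under the spectral norm. We omit the rule that stops at a constant response, which is inactive at these node sizes when the errors are continuous.

## Appendix B. Proofs of Theorems 1–3

### B.1 Regularity Conditions

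**Condition 1.** The pairs $(x_i,e_i)$ are i.i.d., $g$ lies between two positive constants, and $\mu$ is continuous on $[0,1]^p$. None of $p,q,g,\mu$ depends on $n$.

**Condition 2.** $\mathbb E(e_i\mid x_i)=0$, and $\mathbb E(e_i^4\mid x_i)$ is bounded.

**Condition 3.** $c\sqrt n\le n_{\min}\le n^\gamma$ for some $c>0$ and $\gamma<1$.

**Condition 4.** $M_n\to\infty$ and $\log M_n=n^{o(1)}$.

**Condition 5.** Candidate sets are i.i.d. across nodes and trees, and independent of the data and bootstrap samples. Their fixed distribution gives positive probability to every set of $q$ features.

Condition 2 and the lower bound in Condition 3 correspond to the moment and leaf-size conditions of the source. Condition 4 allows any polynomial number of trees. Condition 5 holds for sampling without replacement from a fixed positive probability sequence.

Below, $c$ and $C$ are positive constants that may change, and $\epsilon_n=n^{-1/5}$. We attach candidate sets in advance to all nodes of an infinite binary tree.

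### B.2 Preliminary Results

We use the bootstrap central limit theorem (Bickel and Freedman, 1981). For a bounded vector function $\psi$ and almost every sample sequence, the conditional law of $n^{-1/2}\sum_i(h_{1i}-1)\psi(x_i)$ converges weakly to $N(0,\operatorname{Cov}\psi)$.

Put $h_{0i}=1$, $t_n=\log(nM_n)$ and $\lambda=t_n^4=n^{o(1)}$.

**Lemma 1.** *There is an event $\mathcal E_n$, not involving the candidate sets, with $\Pr(\mathcal E_n)\to1$. On it, $\max h_{mi}\le t_n$, and for all $0\le m\le M_n$, all boxes $B$ and $\phi\in\{1,\mu\}$,*
$$\Big|\sum_ih_{mi}1_B(x_i)\phi(x_i)-n\int_B\phi\,dG\Big|\le\lambda\{\sqrt{nG(B)}+1\},\tag{3}$$
$$\Big|\sum_ih_{mi}1_B(x_i)e_i\Big|\le\lambda\{\sqrt{nG(B)}+n^{1/4}\}.\tag{4}$$

*Proof.* The bound on the counts follows from $\Pr(h_{mi}\ge k)\le1/k!$. Condition on such counts, so that $\sum_ih_{mi}^2\le nt_n$.

By Bernstein's inequality and a union bound, the left side of (3) is at most $C\{t_n\sqrt{nG(B)}+t_n^2\}$ for all $m$ and all boxes with corners on the grid of mesh $1/n$. Any other box differs from a grid box within $2p$ grid slabs. Each slab has mass $O(1/n)$ and count $O(t_n^2)$. This gives (3).

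For (4), condition also on the predictors. Boxes pick out at most $(n+1)^{2p}$ subsets of them. With probability tending to one, no $|e_i|$ exceeds $\tau=n^{1/4}\log n$. Truncation at $\tau$ changes each conditional mean by $O(\tau^{-3})$. Bernstein's inequality now gives the uniform bound $C\{t_n\sqrt{N_m(B)}+t_n^2\tau+n\tau^{-3}\}$, which implies (4). ∎

The *shadow* of a tree is the dyadic tree that splits the same features at exact midpoints. Write $B^\circ$ for the shadow of a node $B$.

**Lemma 2.** *On $\mathcal E_n$, for large $n$ and any candidate sets, the following hold.*

*(i) Every leaf has depth $D+O(1)$ and holds at least $c\sqrt n$ points. Every node $B$ of tree $m$, and each daughter of each candidate cut, satisfies*
$$nG(B\triangle B^\circ)+N_0(B\triangle B^\circ)+N_m(B\triangle B^\circ)\le n^{o(1)}.$$

*(ii) If $B$ is split along $j$, then for every candidate $k$,*
$$\beta_j(B^\circ)\le\beta_k(B^\circ)+\epsilon_n.\tag{5}$$

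*Proof.* By (3), a node that is split has volume $|B|\ge cn^{-1/2}$, and every box of mass $4\lambda^2/n$ contains a bootstrap point. On a side of length $l_j$, the midrange is thus within $C\lambda^2l_j/(n|B|)$ of the midpoint.

Each daughter therefore receives a share $\frac12+O(\lambda^2n^{-1/2})$ of the volume. So depths are $O(\log n)$, and a node of depth $t$ has volume $\{1+o(1)\}2^{-t}$ and count of order $n2^{-t}$. This proves the claims about leaves.

The ratio $l_j/|B|$ never decreases along a path. Summing the cut errors, the faces of $B$ in direction $j$ lie within $C\lambda^2(\log n)l_j/(n|B|)$ of those of $B^\circ$. Hence $B\triangle B^\circ$ is covered by $2p$ boxes of mass $n^{-1+o(1)}$, and (3) completes (i).

By (i) and (3), the ratio $|N_L-N_R|/N$ for candidate $k$ is within $n^{-1/4+o(1)}$ of $\beta_k(B^\circ)$. Now (2) gives (ii). ∎

Let $\Pi_m$ be conditional expectation under $G$ given the shadow leaf of tree $m$, and put
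$$Q_n(\mathbf w)=\Big\|\mu-\sum_mw_m\Pi_m\mu\Big\|_G^2 .$$
Each $\Pi_m$ is an orthogonal projection. Taking the inner product with $\mu$ gives
$$\|\mu\|_G\,Q_n(\mathbf w)^{1/2}\ge\sum_mw_m\|\mu-\Pi_m\mu\|_G^2.\tag{6}$$

**Lemma 3.** *With probability tending to one, uniformly over $\mathcal H$, each of the following is within $\epsilon_n$ of $Q_n(\mathbf w)$: $L_n(\mathbf w)/n$, $R_n(\mathbf w)/n$, the out-of-sample error, and $\{C_n(\mathbf w)-\|\mathbf e\|^2\}/n$ for either criterion. In particular, $|\Lambda_n-\inf_{\mathcal H}Q_n|\le3\epsilon_n$.*

*Proof.* By (3), (4) and Lemma 2, the value of $\hat f_m$ on a leaf $B$ is within $n^{-1/4+o(1)}$ of $\mathbb E(\mu\mid B^\circ)$. There are $O(\sqrt n)$ leaves, so the sets $B\setminus B^\circ$ have total mass at most $n^{-1/2+o(1)}$, under both $G$ and the empirical law. Hence $\hat f_m-\Pi_m\mu$ has $L^2$ norm at most $n^{-1/4+o(1)}$ under both laws.

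There are at most $e^{C\sqrt n}$ dyadic trees with that many leaves. By Hoeffding's inequality, the empirical and population means of $(\mu-\Pi\mu)(\mu-\Pi'\mu)$ differ by $O(n^{-1/4})$, simultaneously for all pairs of them. Expanding the square proves the claims for $L_n$ and the out-of-sample error.

The bias part of $R_n$ is the noiseless case of this argument. The entries of $\mathbf P(\mathbf w)$ are nonnegative and at most $n^{-1/2+o(1)}$, and its rows sum to one. So the variance part is at most $n^{1/2+o(1)}$. The same bound holds for the penalty in (1), since residual sums of squares are $O_p(n)$ uniformly over $\mathcal H$.

It remains to bound the cross term $2\mathbf e^\top\{\boldsymbol\mu-\mathbf P(\mathbf w)\mathbf y\}$. We have $\mathbf e^\top\boldsymbol\mu=O_p(\sqrt n)$. Leaf values are bounded, so summing (4), with $m=0$, over the leaves of each tree gives $\max_m|\mathbf e^\top\mathbf P_m\mathbf y|\le n^{3/4+o(1)}$. ∎

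It now suffices to study $Q_n$, and **from here on trees and nodes mean their shadows**. At a node, $k_j$ is the number of earlier splits along feature $j$. We call that feature *used* if $k_j\ge1$.

Let $\operatorname{diam}B$ be the longest side of $B$, and let $\beta^*=\max_j\beta_j$. The Wasserstein distance from $G$ to the uniform law is
$$W=\sup_\chi\Big|\int\chi\,dG-\int\chi\,dx\Big|,$$
where $\chi$ ranges over functions that are 1-Lipschitz in the maximum norm.

**Lemma 4.** *Consider a dyadic tree of depth at most $T$. Suppose that whenever a node $B$ is split along $j$, some $k\ne j$ has $\beta_j(B)\le\beta_k(B)+\epsilon$. If $B_*$ is the leaf containing $x\sim G$, then*
$$W\le\mathbb E\operatorname{diam}B_*+\frac p2\{\mathbb E\beta^*(B_*)+T\epsilon\}.$$

*Proof.* Let $B$ be split along $j$, and let $B'$ be the daughter containing $x$. Some $k\ne j$ has $\beta_k(B)\ge\beta^*(B)-\epsilon$. The difference $G(B_k^+)-G(B_k^-)$ is the sum of the corresponding differences in the two daughters. Hence $\beta_k(B)\le\mathbb E\{\beta_k(B')\mid x\in B\}$. Iterating gives
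$$\beta^*(B)\le\mathbb E\{\beta^*(B_*)\mid x\in B\}+T\epsilon.\tag{7}$$

Let $\bar\chi(B)$ be the Lebesgue average of $\chi$ over $B$, and let $l(B)$ be the length of the side being split. Then
$$\big|\mathbb E\{\bar\chi(B')\mid x\in B\}-\bar\chi(B)\big|=\tfrac12\beta_j(B)\,|\bar\chi(B_j^+)-\bar\chi(B_j^-)|\le\tfrac14\beta^*(B)\,l(B).$$
Sum over internal nodes with weights $G(B)$ and apply (7):
$$\Big|\mathbb E\bar\chi(B_*)-\int\chi\,dx\Big|\le\frac14\,\mathbb E\Big[\{\beta^*(B_*)+T\epsilon\}\sum_{B\ni x}l(B)\Big].$$
Each feature contributes at most $1+\frac12+\dots=2$ to the inner sum. Finally, $|\chi(x)-\bar\chi(B_*)|\le\operatorname{diam}B_*$. ∎

**Lemma 5.** *Fix $K$, and call a node unfinished if fewer than $r$ features have $k_j\ge K$. The total mass of the unfinished leaves tends to zero in probability, uniformly over the trees.*

*Proof.* Condition on data and bootstrap samples in $\mathcal E_n$, and on the first $d=\lfloor D/2\rfloor$ levels of a tree. At an unfinished node, at least $q$ features have $k_j<K$. With probability at least $c$ all candidates are among them, and then $\sum_j\min(k_j,K)$ increases. This can happen at most $pK$ times on a path.

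Since $D-d\to\infty$, the expected unfinished mass is $o(1)$. The subtrees rooted at depth $d$ are independent, and each has mass at most $C2^{-d}$. By Hoeffding's inequality, the unfinished mass exceeds a fixed $\eta$ with probability at most $\exp(-c\eta^22^d)$. Conditions 3 and 4 allow a union bound over the trees. ∎

### B.3 Proof of Theorem 1

**Part (b).** Here $W>0$. Choose a Lipschitz function $\tilde g$ with $\int|g-\tilde g|\,dx\le W/p$. For every box,
$$G(B)\beta^*(B)\le\int_B|g-\tilde g|\,dx+C|B|\operatorname{diam}B.$$
Summing over leaves gives $\mathbb E\beta^*(B_*)\le W/p+C\,\mathbb E\operatorname{diam}B_*$.

Since $q\ge2$, (5) lets us apply Lemma 4 to every tree, with $T\epsilon_n\to0$. Hence there is $\delta>0$ such that, on $\mathcal E_n$ and for large $n$, every tree has $\mathbb E\operatorname{diam}B_*\ge2\delta$. Its leaves with a side of length at least $\delta$ then have mass at least $\delta$.

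The variance of $\mu$ along an axis-parallel segment is positive and depends continuously on the segment. By compactness it is bounded below over segments of length at least $\delta$. Integrating along the long sides of those leaves gives $\min_m\|\mu-\Pi_m\mu\|_G^2\ge c$. Now apply (6) and Lemma 3.

**Part (a).** If $q=1$, then $r=p$, and the claim follows from Lemmas 3 and 5 and the continuity of $\mu$.

Let $G$ be uniform. For a dyadic box put $H_{B,j}=|B|^{-1/2}(1_{B_j^+}-1_{B_j^-})$. By the ordinary and bootstrap central limit theorems, any finite collection of the sums $(2n)^{-1/2}\sum_ih_{1i}H_{B,j}(x_i)$ converges jointly to the variables $\zeta(H_{B,j})$, where $\zeta$ is Gaussian white noise.

Ties have probability zero in the limit, and the count errors in Lemma 2(i) are $o(\sqrt n)$. Hence any fixed number of levels of a tree converges in law to those of the tree that selects the candidate with the smallest $|\zeta(H_{B,j})|$.

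Fix $x$. In this limiting tree, let $B_t$ be its node at depth $t$, and let $Z_t=(\zeta(H_{B_t,j}))_{j\le p}$. If $B=B_t$ is split along $j$, then for $k\ne j$,
$$H_{B_{t+1},k}=2^{-1/2}\big(H_{B,k}\pm|B|^{1/2}H_{B,j}H_{B,k}\big).$$
The functions $H_{B_{t+1},j}$ and $|B|^{1/2}H_{B,j}H_{B,k}$, $k\ne j$, are orthonormal and supported on $B$. They are orthogonal to $1_B$ and to every $H_{B,l}$. Every function examined earlier on the path restricts on $B$ to a multiple of $1_B$ or of some $H_{B,l}$.

Thus, given the past, $Z_{t+1}$ has independent Gaussian coordinates. Coordinate $j$ is $N(0,1)$, and coordinate $k\ne j$ is $N(Z_{t,k}/\sqrt2,\frac12)$.

It follows that $\mathbb E\|Z_{t+1}\|^2\le\frac12\mathbb E\|Z_t\|^2+p$. By Fatou's lemma, $\liminf_t\|Z_t\|<\infty$ almost surely. Whenever $\|Z_t\|\le K$, each feature is a candidate and wins at the next node with conditional probability at least $c(K)>0$. By the conditional Borel–Cantelli lemma, every feature is split infinitely often.

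Letting first $n$ and then the number of levels grow gives $\mathbb E\|\mu-\Pi_1\mu\|_G^2\to0$. By convexity, $\mathbb EQ_n(\mathbf w_0)\to0$, and Lemma 3 applies. ∎

### B.4 Proof of Theorem 2

By independence, $\beta_j(B)$ depends only on the $j$th side of $B$. Let $\omega$ be the modulus of continuity of $\mu$. If a leaf has $k_j\ge K$ for $j\in S$ and $k_j=0$ otherwise, then on that leaf
$$|\Pi_m\mu-\mu_S|\le\omega(2^{-K}).\tag{8}$$

**Part (a).** Every candidate set contains a feature outside $F$. By (5) and induction, no feature in $F$ is split on $\mathcal E_n$. Lemma 5 and (8) give $\max_m\|\Pi_m\mu-\mu_{F^c}\|_G\to0$ in probability. Apply Lemma 3.

**Part (b).** By (5), a used feature always beats an unused one. A new feature can therefore enter only when all $q$ candidates are unused. Consequently, on $\mathcal E_n$,
$$\text{every path uses at most $r$ features.}\tag{9}$$
The next lemma shows that this is the only constraint on the top of a tree.

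**Lemma 6.** *In the setting of part (b), let $T_0$ be a finite dyadic tree satisfying (9). If $M_n(T_0)$ trees begin with $T_0$, then $M_n/M_n(T_0)=O_p(1)$.*

*Proof.* Let $j(B)$ be the feature split at a node $B$ of $T_0$. Prescribe there a candidate set consisting of $j(B)$ and $q-1$ other features that are unused at $B$. This is possible by (9). All prescribed sets are drawn with a fixed positive probability. If $j(B)$ is already used, it wins.

Let $\mathcal N$ be the set of internal nodes at which $j(B)$ is unused. Let $\sigma$ equal $1$ on the heavier half of $[0,1]$ and $-1$ on the other half. For $B\in\mathcal N$ and each prescribed competitor $k$, define the mean-zero function
$$\psi_{B,k}(x)=1_B(x)\{\sigma(x_k)-\sigma(x_{j(B)})\}.$$
By (3) and Lemma 2(i), an unused candidate $k$ has $|N_L-N_R|$ within $n^{o(1)}$ of $\sum_ih_{mi}1_B(x_i)\sigma(x_{ik})$. So on $\mathcal E_n$, every $j(B)$ wins provided that
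$$n^{-1/2}\sum_ih_{mi}\psi_{B,k}(x_i)>1\quad\text{for all these }(B,k).\tag{10}$$

Put $\phi=-\sum_{B\in\mathcal N}\delta^{\operatorname{depth}(B)}1_B\,\sigma(x_{j(B)})$, and consider $\langle\psi_{B,k},\phi\rangle$. Nodes disjoint from $B$ contribute zero. So do its ancestors, whose terms are constant on $B$. The node itself contributes $\delta^{\operatorname{depth}(B)}G(B)(1-b_1^2)$, and its descendants contribute $O(\delta^{\operatorname{depth}(B)+1})$.

For small $\delta>0$, all these inner products are therefore positive. Their vector lies in the range of $\Sigma=\operatorname{Cov}\psi$, which is the support of $N(0,\Sigma)$. Hence, for every $t$, this Gaussian law gives positive probability to the open set where all coordinates exceed $t+1$.

The vector $n^{-1/2}\sum_i\psi(x_i)$ is $O_p(1)$. When its coordinates exceed $-t$, the bootstrap central limit theorem gives (10) conditional probability at least $c(t)-o(1)$. Given the predictors, the bootstrap samples and candidate sets are independent across trees. Since $M_n\to\infty$, Chebyshev's inequality finishes the proof. ∎

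*Lower bound on the limit.* By (9), each tree defines an $r$-query scheme $\mathcal A_m$. It descends the tree, reads each feature when first needed, and reads extra features at the end if necessary. Lemma 5 and (8) give $\max_m\|\Pi_m\mu-\mu_{\mathcal A_m}\|_G\to0$ in probability. Thus $\inf Q_n\ge\Delta_r(\mu)-o_p(1)$.

*Upper bound on the limit.* Fix a finite convex combination of functions $\mu_{\mathcal A}$. Each scheme consists of finitely many measurable choice functions with finite range. For large $K$, we may change these on sets of arbitrarily small mass so that they depend only on the first $K$ binary digits of the values read.

Such a scheme gives a tree $T_0$ that splits the first feature read $K$ times, then the second $K$ times, and so on. By Lemma 6, some tree of the forest begins with $T_0$, with probability tending to one. By (9) it introduces no further features, so (8) holds on all its leaves. Putting the given weights on these trees and letting $K$ grow shows that $\inf Q_n\le\Delta_r(\mu)+o_p(1)$.

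*Vanishing of the limit.* Given everything a scheme has read, the unread features keep their original joint law. Thus $\mu_{\mathcal A}$ is a conditional expectation of $\mu$. The argument for (6) shows that $\Delta_r(\mu)=0$ if and only if $\inf_{\mathcal A}\|\mu-\mu_{\mathcal A}\|_G=0$.

This infimum is attained, by backward induction. Set $V_S=\operatorname{Var}(\mu\mid x_S)$ for $|S|=r$ and $V_S=\min_{j\notin S}\mathbb E(V_{S\cup\{j\}}\mid x_S)$ for $|S|<r$. The scheme that always reads a minimizing feature is optimal.

*Equal weights.* Since $r<p$, a non-constant $\mu$ has $\|\mu-\mu_S\|_G>0$ for some $S$ of size $r$. Let $T_0$ split each feature of $S$ once on every path. By (9), each tree beginning with $T_0$ has $\|\mu-\Pi_m\mu\|_G\ge\|\mu-\mu_S\|_G$. Lemma 6 and (6) give $1/Q_n(\mathbf w_0)=O_p(1)$. Lemma 3 transfers these conclusions to the stated losses.

**Part (c).** Write $\mu=\text{const}+\sum_j\phi_j(x_j)$ with centered components. Then $\mu-\mu_{\mathcal A}=\sum_{j\notin S(x)}\phi_j$. Conditioning on what is read gives
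$$\langle\mu-\mu_{\mathcal A},\phi_j\rangle=v_j\Pr\{j\notin S(x)\}.$$
For a convex combination of schemes, let $u_j$ be the averaged probability. Then $\sum_ju_j=q-1$, and Bessel's inequality bounds the squared error below by $\sum_jv_ju_j^2$.

Conversely, every feasible $u$ is a convex combination of indicators of sets of size $q-1$. The schemes that read their complements attain the bound. ∎

### B.5 Proof of Theorem 3

The assumptions give $p-q\ge3$ and $\nu\ge10$. Since $D\le\frac12\log_2n+C$, we have $\rho_n\ge cn^{-0.08}$, so the error in Lemma 3 is negligible. The design satisfies the assumptions of Theorem 2(b). For $z\in\{\frac12,\frac14\}$, put $\theta_z=1-(1-z)/\nu$.

**Part (a).** Take a set $S$ of size $r$ containing the relevant features. Let $T_0$ split each feature of $S$ once on every path. Condition on data and bootstrap samples in $\mathcal E_n$, and on the first $r$ levels of all trees. The trees beginning with $T_0$ are then independent.

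By (9), these trees never use a feature of $S^c$, so drawing $S^c\cup\{j\}$ forces a split along $j\in S$. For fixed $x$, this draw has probability $1/\nu$ at each level, independently. At the leaf of $x$, therefore, $\mathbb Ez^{k_j}\le C\theta_z^D$.

Also $|\mu-\Pi_m\mu|\le C\sum_{j\in S}2^{-k_j}$. Equal weights on these trees thus give
$$\mathbb EQ_n\le C\{\theta_{1/4}^D/M_n(T_0)+\theta_{1/2}^{2D}\},$$
and Lemma 6 proves (a).

When $q=1$, each feature is split with probability $1/p$ at every node. The same calculation then applies to all trees with $\nu=p$, which gives the last column of Table 1.

**Part (b).** Let $k^{(m)}(x)$ be the value of $k_1$ at the leaf of $x$ in tree $m$. We first show that, for each $\eta>0$ and both values of $z$, with probability tending to one,
$$\min_m\int z^{k^{(m)}(x)}\,dx\ge n^{-\eta}\theta_z^D.\tag{11}$$
Condition on data and bootstrap samples in $\mathcal E_n$, and fix a tree. Put $d=\lceil2\log_2t_n\rceil=o(\log n)$. Call a node *lagging* if $k_1\le d$ and at least $p-q$ other features have $k_j>k_1$.

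*Step 1: each node of depth $d$ has, with probability at least $c$, a lagging descendant of depth $O(d)$.*

Consider its descendants reached through candidate sets that omit feature 1. They form a Galton–Watson process with bounded offspring and mean $\kappa=2(1-q/p)>1$. Generation $t$ has second moment $O(\kappa^{2t})$. By the Paley–Zygmund inequality, it has at least $\kappa^t/2$ members with probability at least $c$. Choose $t=O(d)$ with $\kappa^t/2\ge\nu^{p(d+1)}$.

From each member, follow the leftmost path. Until a lagging node is reached, at least $q$ features other than 1 have $k_j\le k_1$. Drawing a given set of these has probability $1/\nu$. Such a draw leaves $k_1$ unchanged and increases $\sum_{j\ne1}\min(k_j,k_1+1)$.

So each member leads to a lagging node within $p(d+1)$ steps with probability at least $\nu^{-p(d+1)}$. These trials are independent, which proves the step. The draws at and below the lagging node have not been examined.

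*Step 2: feature 1 is rarely split below a lagging node $B_0$.*

Choose a set $A$ of $p-q$ features with $k_j>k_1$ at $B_0$. Let $F$ be the complement of $A\cup\{1\}$, so that $|F|=q-1$. On a path from $B_0$, let $U_j$ count the draws equal to $F\cup\{j\}$. Call the path *admissible* if every initial segment has $U_1\le U_j$ for all $j\in A$.

We claim that on an admissible path, feature 1 is split only at draws equal to $F\cup\{1\}$. Argue by induction along the path. If a feature of $F$ has been used, then together with $A$ it exhausts (9), and feature 1 cannot be split.

Otherwise, every earlier draw $F\cup\{j\}$ with $j\in A$ has split $j$. So $k_j>k_1$ still holds for all $j\in A$. Since $|A|\ge3$, admissibility gives $k_1\le d+D/4+C$. Therefore, for $j\in A$,
$$\beta_1-\beta_j\ge c2^{-k_1}\ge n^{-1/8-o(1)}>\epsilon_n.$$
Every candidate set other than $F\cup\{1\}$ meets $A$, so (5) proves the claim. In particular, $k_1\le d+U_1$ on admissible paths.

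*Step 3: admissible paths carry enough weight.*

We use the second-moment method for multiplicative cascades (Kahane and Peyrière, 1976). Divide paths from $B_0$ into blocks of length $\ell$. Give a block weight $2^{-\ell}z^{U_1}$ if it is admissible and zero otherwise, restarting the counts in each block. Let $Y_t$ be the sum, over paths of $t$ blocks, of the products of their block weights.

Tilt the law of each draw so that $F\cup\{1\}$ has probability $z/(\nu\theta_z)$ and every other set has probability $1/(\nu\theta_z)$. Under this law each $U_j-U_1$ is a random walk with positive drift. By the strong law, after a suitable fixed initial run, all these walks stay nonnegative forever with positive probability. Hence, for some $c_0\in(0,1)$ independent of $\ell$,
$$\kappa_1:=\mathbb EY_1\ge c_0\theta_z^\ell.$$

Let $\kappa_2$ be the expected sum of the squared weights of the first blocks, so that $\kappa_2\le2^{-\ell}$. Since $\theta_z^2>\frac12$, we have $\kappa_2\le\kappa_1^2/2$ for large $\ell$. Independence of the subtrees gives
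$$\mathbb EY_t=\kappa_1^t,\qquad\mathbb EY_{t+1}^2=\kappa_1^{2t}\,\mathbb EY_1^2+\kappa_2\operatorname{Var}Y_t.$$
Thus $\mathbb EY_t^2/\kappa_1^{2t}$ is bounded in $t$, and $\Pr(Y_t\ge\kappa_1^t/2)\ge c(\ell)>0$.

Take $t=\lceil(D+C)/\ell\rceil$, so that the paths extend past all leaves. Extra draws can only lower their total weight, and a concatenation of admissible blocks is admissible. On the event $Y_t\ge\kappa_1^t/2$, Step 2 therefore gives
$$\int z^{k^{(m)}}dx\ge|B_0|z^dY_t\ge n^{-o(1)}c_0^{D/\ell}\theta_z^D.$$
For a large fixed $\ell$, this exceeds $n^{-\eta}\theta_z^D$.

The $2^d\ge t_n^2$ nodes of depth $d$ provide independent trials. A tree thus fails with probability at most $\exp(-ct_n^2)$, and a union bound over the trees proves (11).

*Step 4: from single trees to arbitrary weights.*

Where leaves of trees $m$ and $m'$ intersect, their first sides are nested dyadic intervals. Since $G$ is a product law, the mean of $(x_1-\Pi_mx_1)(x_1-\Pi_{m'}x_1)$ on the intersection is the variance of $x_1$ on the shorter interval. Hence
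$$Q_n(\mathbf w)\ge c\int\sum_{m,m'}w_mw_{m'}\,4^{-\max(k^{(m)},k^{(m')})}\,dx.\tag{12}$$
By (11) with $z=\frac14$, the diagonal terms alone give at least $cn^{-\eta}\theta_{1/4}^D/M_n$.

Let $T=O(\log n)$ bound the depths. By the Cauchy–Schwarz inequality, the integrand in (12) is at least
$$\frac34\sum_{l=0}^T4^{-l}\Big(\sum_mw_m1\{k^{(m)}\le l\}\Big)^2\ge\frac3{4(T+1)}\Big(\sum_mw_m2^{-k^{(m)}}\Big)^2.$$
Jensen's inequality and (11) with $z=\frac12$ now give $Q_n(\mathbf w)\ge cn^{-2\eta}\theta_{1/2}^{2D}/\log n$. Both bounds hold for all $\mathbf w$ at once. Since $\eta$ is arbitrary, (b) follows. ∎

### B.6 The Spectral Norm

**Proposition 1.** *For independent features, Theorems 1(b) and 2(a) also hold when the score uses the spectral norm.*

*Proof.* Lemmas 1, 2(i), 3 and 5 do not use the score. Rescale each shadow node to the unit cube. Under $G$, its coordinates are uncorrelated, with variances bounded below.

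There are polynomially many dyadic boxes of the relevant depths. Apply Bernstein's inequality, as in Lemma 1, to their rescaled coordinates and the products of pairs of these. By Lemma 2(i) and its proof, an actual node differs from its shadow by $n^{o(1)}$ points, all with bounded rescaled coordinates.

With probability tending to one, the sample correlation matrix of every node and candidate daughter is therefore $\mathbf I+O(\epsilon_n)$. So $\|\tilde{\mathbf X}\|_2^2=N\{1+O(\epsilon_n)\}$, and candidate $j$ scores
$$1-\Big(\frac{1+\beta_j}2\Big)^{3/2}-\Big(\frac{1-\beta_j}2\Big)^{3/2}+O(\epsilon_n).$$
The main term is even and strongly concave in $\beta_j$. Hence (5) holds with error $O(n^{-1/10})$. The proofs of Theorems 1(b) and 2(a) only need this error to be $o(1/\log n)$. ∎

## References

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46.

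Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Biau, G. (2012). Analysis of a random forests model. *JMLR* 13.

Biau, G., Devroye, L. and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *JMLR* 9.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics* 9.

Breiman, L. (2001). Random forests. *Machine Learning* 45.

Chen, X., Yu, D. and Zhang, X. (2023). Optimal weighted random forests. arXiv:2305.10042, version of May 2023. A revised version appeared in *JMLR* 25(320), 2024.

Drinea, E., Frieze, A. and Mitzenmacher, M. (2002). Balls and bins models with feedback. *SODA*.

Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics* 22.

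Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*.

Mei, T., Fan, Y., Leng, M. and Lv, J. (2026). CART random forests as sequential allocation over random opportunity sets: a stochastic-control theory of ensemble risk. arXiv:2605.26675.

Meinshausen, N. (2006). Quantile regression forests. *JMLR* 7.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Qiu, Y., Xie, T., Yu, J. and Zhang, X. (2020). Mallows-type averaging machine learning techniques. Working paper.

Tang, C., Garreau, D. and von Luxburg, U. (2018). When do random forests fail? *NeurIPS*.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *JASA* 113.

Winham, S. J., Freimuth, R. R. and Biernacka, J. M. (2013). A weighted random forests approach to improve predictive performance. *Statistical Analysis and Data Mining* 6.

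Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37.
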